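# The Sample Complexity of PAC RL in POMDPs: Certainty-Equivalence Is Optimal, and One Decision Costs as Much as the Whole Model

Claude

*Autonomous unpublished manuscript*

## Abstract

With a generative model, a near-optimal policy for an MDP can be learned from a number of samples that is nearly linear in the number of states. This is too few to learn the transition probabilities themselves. Kalyanakrishnan, Shah, and Guguloth (2025) analyse the certainty-equivalence method (CEM) through the trajectory tree method, and obtain a bound with a quadratic term. That term is loose for MDPs. Trajectory trees, however, were designed for partially observable MDPs (POMDPs).

We determine the minimax sample complexity of POMDPs with a generative model, up to constant factors. For horizon $H$ at least logarithmic in $|S|$, it is $\Theta\big(\frac{|S||A|H^3}{\epsilon^2}(J|S|+\log\frac1\delta)\big)$, where $J=1$ for stationary and $J=H$ for non-stationary dynamics. We show that (1) CEM attains this rate, and adaptive sampling cannot improve it, even with only two observations. (2) Estimating the optimal value, or choosing just the first action, is equally expensive (for non-stationary dynamics, when $H$ is polynomial in $|S|$). (3) The passage from the linear to the quadratic rate is governed by the value lost from not seeing the state, and CEM adapts to this quantity optimally, up to one logarithm. (4) A sensor that errs with probability $1/H$ already forces the quadratic rate.

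## 1 Introduction

The certainty-equivalence method (CEM) estimates a model from sampled transitions and acts optimally for the estimate. For MDPs, it is minimax-optimal up to logarithmic factors (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2024). It succeeds long before its model is accurate: there are $|S|^2|A|$ transition probabilities, yet the sample complexity is nearly linear in $|S||A|$.

Kalyanakrishnan et al. (2025) show that CEM implicitly performs the averaging of the trajectory tree method (TTM) of Kearns et al. (1999). For non-stationary MDPs, they deduce the bound
$$O\left(\frac{|S||A|H^3}{\epsilon^2}\Big(|S|H\log|A|+\log\frac1\delta\Big)\right).\tag{1}$$
TTM was introduced for POMDPs, so their connection raises the question of whether CEM is also optimal when the deployed agent cannot see the state. Their argument does not answer it. It pays for the logarithm of the number of policies, which in a POMDP is exponential in $H$. More basically, can good behaviour in a POMDP be learned from fewer samples than the model?

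### 1.1 Contribution

We answer both questions. In this summary, rewards lie in $[0,1]$, and $J$ is $1$ for stationary and $H$ for non-stationary dynamics. The *observability gap* $g\in[0,H]$ is the additional value the agent could earn if it saw the state.

**1.1.1 Upper bound for CEM.** In Section 4, we show that CEM returns an $\epsilon$-optimal policy using
$$O\left(\frac{|S||A|H^3}{\epsilon^2}\Big(J\log(|S||A|)+\log\frac1\delta+J|S|\,\frac{g+\epsilon}{H}\Big)\right)\tag{2}$$
samples. The bound does not depend on the number of observations or policies.

**1.1.2 Lower bound for learning a policy.** For every $g$, we match (2), except for the factor $\log(|S||A|)$ in its first term (Theorem 11). The lower bound holds for adaptive algorithms, with two observations and a known observation function. For unrestricted POMDPs, the two bounds agree up to a constant. In particular, (1) without its $\log|A|$ is the exact rate for non-stationary POMDPs.

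**1.1.3 Lower bound for a single decision.** TTM is a method for decision-time planning, where only the first action is required. One might expect a single action, or a single value, to be cheaper than a policy. Theorem 13 shows that not even a logarithmic factor can be saved. One decision costs as much as a model that is accurate for every policy and every reward function. The proof uses the hidden state to force the agent's actions to form codewords.

**1.1.4 Nearly perfect sensors.** Suppose the state is misreported with probability at most $\xi\le1/H$. Section 7 shows that the sample complexity jumps from nearly linear to quadratic in $|S|$ as $\epsilon$ falls below the scale $\xi H^2$.

We state the problem in Section 2 and review earlier work in Section 3.

## 2 PAC RL in POMDPs: Problem Statement

### 2.1 Partially Observable MDPs

A POMDP $M=(S,A,Z,T,\Phi,R,H,s^0)$ has finite sets of states $S$, actions $A$, and observations $Z$, and starts in $s^0$. At step $t\in[H]=\{0,\dots,H-1\}$, the agent takes action $a^t$ and earns $R(s^t,a^t,t)\ge0$. The state moves to $s^{t+1}\sim T(s^t,a^t,t)$, and the agent observes $z^{t+1}\sim\Phi(s^{t+1})$. In the *stationary* setting, $T$ and $R$ are known not to depend on $t$, and we put $J=1$. In the *non-stationary* setting, we put $J=H$.

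A policy $\pi$ maps each sequence of past observations to an action. Its value $V^\pi$ is its expected total reward, and $V^\star=V^{\pi^\star}$ is the largest value. Let $U(s,t)$ be the optimal value function of the underlying MDP, in which the state is visible, with $U(\cdot,H)=0$. We assume $U\le V_{\max}$. For rewards in $[0,1]$, we take $V_{\max}=H$.

**Definition 1.** The observability gap of $M$ is $g(M)=U(s^0,0)-V^\star\ge0$.

### 2.2 Learning Algorithms

The learner knows everything except $T$. It may query any triple $(s,a,t)$, chosen adaptively, and receives an independent sample $s'\sim T(s,a,t)$. States are thus visible during learning, but not to the learned policy. We consider three tasks.

- *Policy learning:* return $\pi$ with $V^\pi\ge V^\star-\epsilon$.
- *Value estimation:* return a number within $\epsilon$ of $V^\star$.
- *Action selection:* return the first action of some $\epsilon$-optimal policy.

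An algorithm is $(\epsilon,\delta)$-PAC on a class of POMDPs if it succeeds with probability at least $1-\delta$ on each member. Its sample complexity is the largest expected number of queries over the class. Computation is not restricted.

Let $\mathcal M(g)$ be the class with given $|S|$, $|A|$, and $H$, two observations, rewards in $[0,1]$, and gap at most $g$. All our lower bounds assume that, for a sufficiently large constant $c_0$,
$$|S|\ge c_0,\qquad|A|\ge2,\qquad H\ge c_0\log_2|S|,\qquad\epsilon\le H/c_0,\qquad\delta\le1/10.\tag{3}$$
We do not optimise constants.

## 3 Related Work

### 3.1 PAC RL with a Generative Model

Kearns and Singh (1998) observed that nearly $|S||A|$ samples suffice in MDPs. Azar et al. (2013), Agarwal et al. (2020), and Li et al. (2024) obtained the optimal dependence on the horizon. For non-stationary MDPs with rewards in $[0,1]$, Li et al. show that CEM is $(\epsilon,\delta)$-PAC with $O\big(\frac{|S||A|H^4}{\epsilon^2}\log\frac{|S||A|H}{\delta}\big)$ samples, for all $\epsilon\le H$. Zurek and Chen (2026) determine the non-adaptive rate for discounted MDPs up to a constant.

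A quadratic dependence on $|S|$ is known to be necessary for *reward-free* learning, where one data set must serve every reward function (Jin et al., 2020; Ridel and Cohen, 2026). These are the closest lower bounds to ours. Our instances have a single known reward function, and in Theorem 13 the output is a single bit.

### 3.2 Partial Observability

TTM needs no bound on $|S|$, but each tree has size exponential in $H$. Without access to states, exponential cost is unavoidable (Krishnamurthy et al., 2016). Chen et al. (2023) prove polynomial lower bounds, superlinear in $|S|$, for POMDPs whose observations are informative. Their learner never sees the states.

Lee et al. (2023) reveal the states after each episode. They prove a lower bound of order $|S||Z|/\epsilon^2$, which reflects the cost of learning $\Phi$. Such an episode can be simulated with $H$ queries, so our lower bounds, divided by $H$, also hold in their setting. This excludes any guarantee whose $\epsilon^{-2}$ term is $(|S||Z|+|S||A|)\,\mathrm{poly}(H)$. We recall their upper bound as having this form, but have not re-examined its proof. Example 5 shows the obstruction directly.

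### 3.3 Sources of Our Techniques

For unrestricted POMDPs, our upper bound is a routine simulation argument in relative entropy. Its refinement by the gap is new. The refinement uses the Hellinger distance as in other first-order bounds (Foster and Krishnamurthy, 2021), and its form parallels the rates for classification with small Bayes error (Devroye and Lugosi, 1995).

Checking the agent's actions against a secretly chosen constraint goes back to Papadimitriou and Tsitsiklis (1987). Large dual distance is a standard source of query lower bounds (Ben-Sasson et al., 2005), and our parity checks are small-bias sets (Naor and Naor, 1993). The codes matter because simpler functionals of a distribution, such as its distance from uniform, can be estimated with logarithmically fewer samples than the distribution itself (Valiant and Valiant, 2011).

## 4 Upper Bound for Certainty-Equivalence

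### 4.1 Certainty-Equivalence in POMDPs

CEM draws $N$ samples from each of the $J|S||A|$ unknown distributions and forms their empirical versions $\widehat T$. It returns an optimal policy $\widehat\pi$ of the resulting POMDP $\widehat M$, together with its value there. Hats denote quantities in $\widehat M$. Put $\Lambda=H/(JN)$, so that the total number of samples is $|S||A|H/\Lambda$.

### 4.2 Summing Errors over Time

The first lemma treats both settings at once. In the stationary case, it is the averaging argument of Hoeffding (1963) used by Kalyanakrishnan et al. (2025).

**Lemma 2 (Sums over time steps).** *For $t\in[H]$, let $Y_t$ be a function of the samples defining $\widehat T(\cdot,\cdot,t)$, with $\mathbb E[e^{NY_t}]\le e^B$. With probability at least $1-\delta/2$, we have $\sum_tY_t\le\Lambda(JB+\ln\frac2\delta)$.*

*Proof.* We have $\mathbb E[\exp(\sum_tY_t/\Lambda)]\le e^{JB}$. This follows from independence if $J=H$, and from Jensen's inequality if $J=1$. Apply Markov's inequality. ∎

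We use the following result of Agrawal (2020). If $\widehat P$ is the empirical distribution of $N$ samples from a distribution $P$ on $k$ points, then $\mathbb E[e^{\lambda\,\mathrm{KL}(\widehat P\|P)}]\le(1-\lambda/N)^{-(k-1)}$ for $0\le\lambda<N$. Define
$$h^2=\sum_t\max_{s,a}\mathrm{KL}\big(\widehat T(s,a,t)\,\|\,T(s,a,t)\big),\qquad L=J\ln(2|S||A|)+\ln\frac2\delta.$$
Let $Y_t$ be half the $t$-th term of $h^2$. Then $\mathbb E[e^{NY_t}]\le|S||A|2^{|S|}$. Hence, with probability at least $1-\delta/2$,
$$h^2\le2\Lambda(J|S|+L).\tag{4}$$

### 4.3 Transferring Costs between Models

Call a policy *informed* if it may also use past and present states. For a cost $f(s,a,t)\ge0$ and a given starting point, let $f^\pi$ and $\widehat f^\pi$ be the expected total cost of $\pi$ in $M$ and $\widehat M$.

**Lemma 3 (Small costs transfer accurately).** *Suppose $h\le1/5$, and $f^\pi\le1$ for every informed policy and every starting state and time. Then, for all of these,*
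$$\Big|\sqrt{\widehat f^\pi}-\sqrt{f^\pi}\Big|\le2h.$$

*Proof.* Let $B$ be the larger of $1$ and the maximum of $\widehat f^\pi$ over informed policies and starting points. Let $F=\sum_tf_t$ be the cost of a trajectory. We have $F^2\le2\sum_tf_t\sum_{t'\ge t}f_{t'}$. Conditioning the $t$-th term on the full history up to $t$ gives
$$\mathbb E[F^2]\le2f^\pi,\qquad\widehat{\mathbb E}[F^2]\le2B\widehat f^\pi.$$
Let $P$ and $\widehat P$ be the two laws of the trajectory. By the chain rule, $\sum(\sqrt{\widehat P}-\sqrt P)^2\le\mathrm{KL}(\widehat P\|P)\le h^2$. The Cauchy–Schwarz inequality yields
$$|\widehat f^\pi-f^\pi|\le h\Big(\sqrt{\widehat{\mathbb E}[F^2]}+\sqrt{\mathbb E[F^2]}\Big)\le h\sqrt{2B}\Big(\sqrt{\widehat f^\pi}+\sqrt{f^\pi}\Big).$$
The square roots therefore differ by at most $h\sqrt{2B}$. Maximising gives $\sqrt B\le1+h\sqrt{2B}$, so $B\le2$. ∎

We apply this lemma to the shortfall of a policy relative to an agent that sees the state. For near-optimal policies, that shortfall is about $g$.

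**Theorem 4 (Sample complexity of CEM).** *There is a constant $C$ such that the following holds. Let $g(M)\le g\le V_{\max}$, $\epsilon\in(0,V_{\max}]$, and $\delta\in(0,1)$. CEM solves all three tasks with probability at least $1-\delta$ if its total number of samples is at least*
$$C\,\frac{|S||A|HV_{\max}^2}{\epsilon^2}\Big(J\ln(2|S||A|)+\ln\frac2\delta+J|S|\,\frac{g+\epsilon}{V_{\max}}\Big).$$

*Proof.* Scale so that $V_{\max}=1$. The hypothesis says that $\Lambda(L+J|S|(g+\epsilon))\le\epsilon^2/C$. On the event (4), we get
$$\Lambda L\le\epsilon^2/C,\qquad h^2(g+\epsilon)\le4\epsilon^2/C.\tag{5}$$
In particular, $h^2\le4\epsilon/C$, so $h\le1/5$ for large $C$.

For a triple $(s,a,t)$, let $TU$ and $\widehat TU$ be the true and empirical means of $U(s',t+1)$, and let $\sigma^2$ be its true variance. Put $\Delta=U(s,t)-R(s,a,t)-TU\ge0$. Telescoping gives, for every policy,
$$V^\pi=U(s^0,0)-\Delta^\pi,\qquad\widehat V^\pi=U(s^0,0)-\widehat\Delta^\pi+\widehat{\mathbb E}^\pi\Big[\sum_t(\widehat TU-TU)\Big].\tag{6}$$

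Both $\Delta$ and $\sigma^2$ satisfy the hypothesis of Lemma 3. For $\Delta$, this holds because $U\le1$ and rewards are non-negative. For $\sigma^2$, note that $1-U(s^t,t)$ is a submartingale in $[0,1]$ under every informed policy. Its square therefore gains at least $\sigma^2$ in expectation at each step. By the lemma, $\widehat{\mathbb E}^\pi[\sum_t\sigma^2]\le(1+2h)^2\le2$.

Let $\lambda=\sqrt{\Lambda L}\le1$ and $Y_t=\max_{s,a}\big(\lambda|\widehat TU-TU|-\lambda^2\sigma^2\big)$. A centred variable $X\in[-1,1]$ satisfies $\mathbb E[e^{\lambda X}]\le e^{\lambda^2\mathrm{Var}(X)}$, so $\mathbb E[e^{NY_t}]\le2|S||A|$. By Lemma 2, $\sum_tY_t\le\lambda^2$ with probability at least $1-\delta/2$. The last term of (6) is then at most $3\lambda$ in absolute value, for every policy. Lemma 3 now gives
$$|\widehat V^\pi-V^\pi|\le4h\sqrt{\Delta^\pi}+4h^2+3\lambda\qquad\text{for all }\pi.$$

We have $\Delta^\pi\le g+(V^\star-V^\pi)$, and $4h\sqrt x\le x/2+8h^2$ for $x\ge0$. By (5), for large $C$,
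$$|\widehat V^\pi-V^\pi|\le\frac{V^\star-V^\pi}2+4h\sqrt g+12h^2+3\lambda\le\frac{V^\star-V^\pi}2+\frac\epsilon4.$$
Applied to $\pi^\star$ and $\widehat\pi$, this yields
$$V^\star-\frac\epsilon4\le\widehat V^{\pi^\star}\le\widehat V^{\widehat\pi}\le V^\star-\frac{V^\star-V^{\widehat\pi}}2+\frac\epsilon4.$$
Hence $\widehat\pi$ is $\epsilon$-optimal, and $\widehat V^{\widehat\pi}$ is within $\epsilon/4$ of $V^\star$. ∎

With $g=V_{\max}$, the proof gives $h\le\epsilon/V_{\max}$. Every policy then has trajectory laws in $M$ and $\widehat M$ within total variation distance $\epsilon/V_{\max}$. This is what we mean by learning the whole model.

## 5 Transitions That Hide Their Value

In an MDP, the best action depends only on the current state. In a POMDP, it can also depend on where that state was reached from.

**Example 5.** Nature draws $i$ uniformly from $k$ values and announces it, one bit per step. From state $i$, an unknown transition leads to a pair $(u,b)$, where $u$ is uniform on $k$ values and $b$ is a bit. Nature announces $u$, and the agent must guess $b$. The state can forget $i$, so $O(k)$ states and $O(\log k)$ steps suffice. Yet the best guess is an arbitrary function of $(i,u)$, and each sample is one labelled example. This is agnostic classification on $k^2$ points, which needs order $k^2/\epsilon^2$ samples.

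This example does not give the factor $|A|$, and it does not show that the *value* is equally hard to find. We strengthen it so that a transition cannot be recognised as useful without a constant fraction of the samples needed to learn it.

We may assume that $|A|$ is even, since a spare action can duplicate another. We write each action as a *bit* together with one of $|A|/2$ *columns*. There are two absorbing states, **win** and **lose**. The state **win** pays $1$ per step, and all other rewards are $0$. States emit observation $0$ unless stated otherwise. Unused states are unreachable.

### 5.1 A Pair of Cosets

Put $\kappa=1/20$.

**Lemma 6 (Distant but locally identical cosets).** *For $m\ge5$, there are a linear code $\mathcal C_0\subset\mathbb F_2^m$ and a coset $\mathcal C_1$ of it, at Hamming distance at least $\kappa m$ from $\mathcal C_0$, such that a uniform word of either is uniform on every set of at most $\kappa m$ coordinates.*

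*Proof.* A ball of radius $\kappa m$ has at most $2^{0.29m}$ words. Let $\mathcal C_0$ be spanned by $\lceil m/2\rceil$ random words. A fixed non-zero word is orthogonal to $\mathcal C_0$ with probability at most $2^{-m/2}$. Hence, for some choice, no non-zero word of weight at most $\kappa m$ is orthogonal to $\mathcal C_0$. This gives the uniformity, for $\mathcal C_0$ and all its cosets. The balls around the codewords cover at most $2^{0.79m+1}<2^m$ words. Take the coset of an uncovered word. ∎

### 5.2 Good and Bad Rows

Let $m=\lfloor\frac12\log_2|S|\rfloor$, and let $\ell$ be the largest integer with $2^\ell m\le|S|/50$. A *quiz* begins in a state consisting of an *address* $u\in\{0,1\}^\ell$ and a *role*. The role is either "audit" or a pair $(j,b)\in\{1,\dots,m\}\times\{0,1\}$. The quiz has known, stationary dynamics.

1. The entry state emits $1$.
2. The next $\ell$ states emit the bits of $u$, discarding each bit once it is emitted.
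3. Over the next $m$ steps, the state records the bits of the agent's actions. They form a word $y\in\mathbb F_2^m$.
4. In the audit role, the agent wins if $y\in\mathcal C_0$. In role $(j,b)$, it wins if $y_j=b$. Otherwise it loses.

The quiz has at most $(2m+1)(3\cdot2^\ell+2^m)\le|S|/4$ states. The role is never emitted.

The unknown transitions leave from states that we call *hubs*. A *row* is the next-state distribution of a hub under an action (at a given time, in the non-stationary setting). Fix $p,\alpha\in(0,1]$. A *quiz row* is specified by a table $x$, which has a word $x_u\in\mathbb F_2^m$ for each address $u$. The row stays at the hub with probability $1-p$. Otherwise it *jumps* to a quiz with a uniform address $u$. The role is audit with probability $1/2$. If it is not, then $j$ is uniform, and $b=x_{u,j}$ with probability $(1+\alpha)/2$.

A row has one of two *types*. In a *good* row, the words $x_u$ are independent and uniform in $\mathcal C_0$. In a *bad* row, they are independent and uniform in $\mathcal C_1$.

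**Lemma 7 (Value of a row).** *After a jump from a given row, the best winning probability is $\theta=(3+\alpha)/4$ if the row is good, and $\theta-\beta$ if it is bad. Here $\beta\ge\alpha/40$ does not depend on the table.*

*Proof.* Given $u$, the answer $y$ wins with probability
$$\frac12\mathbf 1[y\in\mathcal C_0]+\frac12\Big(\frac{1+\alpha}2-\frac{\alpha\,\mathrm{dist}(y,x_u)}m\Big).$$
The bracket lies in $[0,1]$, so a codeword nearest to $x_u$ is optimal. Thus $\beta=\alpha\,\mathrm{dist}(\mathcal C_0,\mathcal C_1)/(2m)$. ∎

**Lemma 8 (Rows hide their type).** *For each $\zeta\in(0,1)$ there is $c_\zeta>0$ with the following property. Let $N_0=c_\zeta|S|/(p\alpha^2)$. The laws of $\lfloor N_0\rfloor$ samples from a random good row and from a random bad row are within total variation distance $\zeta$.*

The proof is in Appendix A.

We also use *plain rows*, with $\alpha\le1/2$. A plain row jumps with probability $p$, directly to **win** or **lose**. Given a jump, it wins with probability $\theta=(1+\alpha)/2$ if good and $1/2$ if bad, so $\beta=\alpha/2$. The relative entropy from a bad to a good plain row is at most $p\alpha^2$. By Pinsker's inequality, the conclusion of Lemma 8 holds for plain rows with $N_0=\zeta^2/(p\alpha^2)$.

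### 5.3 From Samples to Look-Ups

**Lemma 9 (Simulation by look-ups).** *Suppose the unknown part of a POMDP consists of $K$ rows, drawn independently given their types. An algorithm with sample complexity $n$ can be simulated exactly by a randomised procedure that only looks up types. For each assignment of types, the procedure makes at most $n/N_0+\zeta K$ look-ups in expectation.*

*Proof.* The law of a row's first $\lfloor N_0\rfloor$ samples can be written as $(1-\zeta)P+\zeta P_{\text{type}}$, where $P$ does not depend on the type. For each row, toss a coin to choose the component. Look up the type only if the second is chosen. If the algorithm later asks for more than $N_0$ samples of the row, look up its type and continue from the conditional law given the type and the earlier samples. At most $n/N_0$ rows require this, in expectation. ∎

### 5.4 Assembling the POMDP

Let $k$ be the largest power of two that is at most $|S|/16$. Take a binary tree with $k$ leaves, each leading to its own hub. We use two versions.

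- In the *random* version, $s^0$ leads to the root. Fair coins choose the branches, and each tree state emits the coin that led to it.
- In the *steered* version, the bits of the agent's actions choose the branches. The bit of its first action decides whether to *enter* the tree or *opt out*. Opting out is a known lottery between **win** and **lose**, whose value we may choose in $[0,H-1]$.

The agent reaches a hub at time $t_0=2+\log_2k$, and knows which one. So far we have used fewer than $|S|/2$ states.

Put $p=q/H$, with $q\le1$. A jump at step $t$ leads to **win** or **lose** at time $t+D$, where $D=\ell+m+2$ for quiz rows and $D=1$ for plain rows. A hub emits only zeros, so a policy plays a fixed sequence of actions there until it jumps. Its value, given the hub, is at most
$$\sum_{t\ge t_0}w_t\big(\theta-\beta\,\mathbf 1[\text{the row played at step }t\text{ is bad}]\big),\qquad w_t=p(1-p)^{t-t_0}(H-t-D)_+.\tag{7}$$
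Equality holds if it answers quizzes optimally.

Let $W=\sum_tw_t\le qH$ and $I=\{t:t_0\le t<H/2\}$. By (3), $|I|\ge H/4$, and $w_t\ge q/8$ for $t\in I$. With $c_1=12800$, we always choose
$$\alpha q\ge\frac{c_1\epsilon}H,\qquad\text{so that}\qquad\beta W\ge\frac{\beta q|I|}8\ge10\epsilon.\tag{8}$$

## 6 Sample-Complexity Lower Bounds

### 6.1 Learning a Policy

We first record the dependence on $\delta$, by a standard argument.

**Lemma 10 (Cost of confidence).** *Under (3), each of the three tasks needs $\Omega\big(\frac{|S||A|H^3}{\epsilon^2}\log\frac1\delta\big)$ samples on $\mathcal M(0)$, in both settings.*

*Proof.* Use the steered tree with stationary plain rows, $q=1$, and $\alpha=c_1\epsilon/H$. Give opting out the value $W\theta-3\epsilon$. Seeing the state does not help, so the gap is $0$.

In the null instance, all rows are bad. In each of $k|A|$ alternatives, one row is good. By (8), a correct output for any of the tasks distinguishes the null instance from every alternative.

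Let $n'$ be the expected number of samples of a given row in the null instance. The relative entropy between the runs on the null instance and on that row's alternative is at most $n'p\alpha^2$. By data processing, it is at least $\ln\frac1{2.4\delta}$ (Kaufmann et al., 2016). Sum over the rows. ∎

**Theorem 11 (Lower bound for policy learning).** *Under (3), for every $g\in[0,H]$ and in both settings, every $(\epsilon,\delta)$-PAC algorithm for policy learning on $\mathcal M(g)$ has sample complexity*
$$\Omega\left(\frac{|S||A|H^3}{\epsilon^2}\Big(J+\log\frac1\delta+J|S|\,\frac{g+\epsilon}H\Big)\right).$$

*Proof.* Use the random tree. In the stationary setting, a *cell* is a hub. In the non-stationary setting, a cell is a hub together with a time in $I$, and the rows at other times are known and good. In each cell, independently, one uniformly chosen action has a good row and the others have bad rows. There are $K=\Omega(J|S||A|)$ unknown rows.

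By (7) and (8), an $\epsilon$-optimal policy plays a bad row at no more than a tenth of the pairs (hub, $t\in I$). For each cell, take the returned policy's action as a guess of the good action. In the stationary setting, use its action at a uniform time in $I$. Averaged over cells, the guess is correct with probability at least $0.81$.

Now apply Lemma 9. Fix a cell, the types in all other cells, and the procedure's coins. Consider the run in which every look-up in this cell returns "bad". A correct guess with fewer than $|A|/4$ look-ups requires the good action to be one of the first $\lceil|A|/4\rceil$ actions looked up or guessed on that run. This has probability at most $\lceil|A|/4\rceil/|A|\le1/2$.

Hence, in expectation, at least a $0.3$ fraction of the cells receive $|A|/4$ or more look-ups. With $\zeta=0.025$, we obtain $n/N_0+\zeta K\ge0.075K$, that is, $n\ge KN_0/20$.

It remains to choose the rows. In each case $\alpha q=c_1\epsilon/H$.

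- *Plain rows, with $q=1$.* The gap is $0$, and $N_0=\Omega(H^3/\epsilon^2)$. This gives the first term.
- *Quiz rows, when $g\ge c_1\epsilon$.* Take $q=g/H$. The gap is at most $U(s^0,0)\le qH=g$.
- *Quiz rows, when $g<c_1\epsilon$.* Take $\alpha=1$. Then $\theta=1$, so the optimal policy wins every quiz, and the gap is $0$.

In the last two cases, $q\ge(g+\epsilon)/(2H)$ and $N_0=\Omega(|S|H^3q/\epsilon^2)$. This gives the third term. Lemma 10 gives the second. ∎

### 6.2 Making One Decision

In the non-stationary setting, the value (7) is a sum over time steps, which a learner could estimate by examining a few of them. We prevent this with a second code, imposed on the actions played at the hub.

A *monitor* is a known, non-stationary set of states that emit only zeros. It reads the bits of the actions at $\bar d$ consecutive steps, starting at $t_0$. It moves to **lose** if it rejects, and otherwise reaches **win** at time $t_0+\bar d$.

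**Lemma 12 (Monitoring a long code with few states).** *Let $d\ge5$, $r\ge1$, and $\bar d=d^r$. There are sets $\mathcal D_0,\mathcal D_1\subset\mathbb F_2^{\bar d}$ with the following properties.*

1. *Their Hamming distance is at least $\kappa^r\bar d$.*
2. *Uniform words of the two sets have the same law on every set of at most $\kappa^r\bar d$ coordinates.*
3. *A monitor with $16rd$ states always accepts the words of $\mathcal D_0$, and rejects each other word with probability at least $1/(4r)$.*

The proof is in Appendix B.

**Theorem 13 (Lower bound for one decision).** *Assume (3), and let $c_0\epsilon\le g\le H$. In the non-stationary setting, assume also that $H\le|S|^r$ for a fixed integer $r$, on which the constants may depend. Every $(\epsilon,\delta)$-PAC algorithm for action selection or value estimation on $\mathcal M(g)$ has sample complexity*
$$\Omega\left(\frac{|S||A|H^3}{\epsilon^2}\Big(\log\frac1\delta+J|S|\,\frac gH\Big)\right).$$

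*Proof.* Lemma 10 gives the first term. For the second, use the steered tree with quiz rows, $q=g/H$, and $\alpha=c_2\epsilon/g$. Here $c_2\ge c_1$ is a constant chosen below, and we take $c_0\ge c_2$. Then $N_0=\Omega(|S|H^2g/\epsilon^2)$ for any constant $\zeta$.

We construct *null* and *planted* instances, with $K=\Omega(J|S||A|)$ unknown rows. Entering will have a known optimal value $v$ in planted instances, and value at most $v-6\epsilon$ in null instances. Opting out has value $v-3\epsilon$. A correct output for either task therefore distinguishes the two. By Lemma 9, with $\zeta$ a small enough constant, it suffices to show that distinguishing them needs $\Omega(K)$ look-ups.

*Stationary setting.* All rows are bad in the null case. In the planted case, one row is good. By (8), we can take $v=W\theta$. The gap is at most $qH=g$.

A null run and a planted run agree until the planted row is looked up. Each is correct with probability at least $0.9$. Hence the null run looks up each row with probability at least $0.8$.

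*Non-stationary setting: construction.* Apply Lemma 12 with $d=\lfloor H^{1/r}/(32r)\rfloor$, which is at least $5$ for large $c_0$. The monitor has at most $|S|/2$ states, and $H/(64r)^r\le\bar d\le H/32$. Entering now leads to the tree or to the monitor, each with probability $1/2$. Acceptance by the monitor earns $H'=H-t_0-\bar d\ge H/2$.

A cell is a hub together with one of the $\bar d$ monitored steps. Rows at other steps are known and good. Each hub has a secret word in $\mathbb F_2^{\bar d}$. Each cell has exactly one good action, whose bit is the corresponding bit of the hub's word and whose column is independent and uniform. In the null case, the secret words are independent and uniform in $\mathcal D_1$. In the case planted at hub $i$, the word of hub $i$ is instead uniform in $\mathcal D_0$. Thus $K=k\bar d|A|$.

*Values.* Until it sees a jump, a policy plays the same actions in the monitor as in the tree and hub. No policy that enters earns more than $v=(H'+W\theta)/2$. In the planted case, steering to hub $i$ and playing its good actions earns exactly $v$.

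In the null case, consider the word that a policy plays at the monitored steps.

- If it is outside $\mathcal D_0$, the policy loses at least $H'/(8r)\ge6\epsilon$ in the monitor.
- If it is in $\mathcal D_0$, the policy plays at least $\kappa^r\bar d$ bad rows at times in $I$. By (7), it loses at least $\beta q\kappa^r\bar d/16$, which is at least $6\epsilon$ for large $c_2$.

Any codeword earns the monitor's full reward. Seeing the state can therefore gain at most $W\le g$, and the instances belong to $\mathcal M(g)$.

*Look-ups.* Let $Q$ be the expected number of look-ups in the null case. Say that a cell is *revealed* when some action in the column of its good action is looked up. Until then, all answers in the cell are "bad", whatever its secret bit.

While fewer than $|A|/4$ columns of a cell have been tried, a look-up reveals it with probability at most $4/|A|$. In expectation, at most $4Q/|A|$ cells have $|A|/4$ or more columns tried. So the expected number of revealed cells is at most $8Q/|A|$.

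Fix a hub $i$, the other hubs' words, all the columns, and the procedure's coins. The procedure is then a decision tree on the word of hub $i$, with one query per revealed cell. By Lemma 12(2), each leaf of depth at most $\kappa^r\bar d$ is reached with the same probability in the null case and in the case planted at $i$. Hence the null run reveals more than $\kappa^r\bar d$ cells of hub $i$ with probability at least $0.8$.

Summing over hubs gives $8Q/|A|\ge0.8k\kappa^r\bar d$. Thus $Q\ge\kappa^rK/10$. ∎

Taking $g=H$ in Theorems 4, 11, and 13 gives the rate for unrestricted POMDPs.

**Corollary 14 (Minimax sample complexity of POMDPs).** *Assume (3), $|A|\le2^{|S|}$, and $|Z|\ge2$, with rewards in $[0,1]$. The minimax sample complexity of policy learning is*
$$\Theta\left(\frac{|S||A|H^3}{\epsilon^2}\Big(J|S|+\log\frac1\delta\Big)\right),$$
*and CEM attains it. The same holds for value estimation and action selection in the stationary setting, and in the non-stationary setting if $H\le|S|^r$ for a fixed $r$.*

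## 7 Nearly Perfect Sensors

The preceding instances hide part of the state for many steps. The quadratic rate also arises when the state is almost always visible. Call a POMDP *$\xi$-noisy* if $Z=S$ and each state emits its own name with probability at least $1-\xi$.

**Theorem 15 (Threshold for sensor noise).** *Assume (3). Consider policy learning in non-stationary $\xi$-noisy POMDPs with two actions, rewards in $[0,1]$, and $\xi\le1/H$.*

1. *If $\epsilon\ge2\xi H^2$, then $O\big(\frac{|S|H^4}{\epsilon^2}\log\frac{|S|H}\delta\big)$ samples suffice.*
2. *If $\epsilon\le\xi H^2/c_0$, then $\Omega\big(\xi H\cdot\frac{|S|^2H^4}{\epsilon^2}\big)$ samples are necessary.*

The proof is in Appendix C. A $\xi$-noisy POMDP has gap at most $\xi H^2$, so the second bound matches the quadratic term of Theorem 4. At $\xi=1/H$, it equals the quadratic term for unrestricted POMDPs.

## 8 Conclusion

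CEM is minimax-optimal for POMDPs with a generative model, but for a different reason than in MDPs. In MDPs, it succeeds without an accurate model. In POMDPs, no algorithm can do with fewer samples than an accurate model requires, even to choose one action. The observability gap measures the passage between these regimes.

Three questions remain. (1) The factor $\log(|S||A|)$ in the first term of Theorem 4 is not matched by Theorem 11. (2) We have not determined the cost of one decision in non-stationary POMDPs whose horizon is superpolynomial in $|S|$. (3) Our lower bounds do not cover horizons below order $\log|S|$, where trajectory trees can be smaller than the model.

## References

Agarwal, A., Kakade, S., and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66(10).

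Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3).

Ben-Sasson, E., Harsha, P., and Raskhodnikova, S. (2005). Some 3CNF properties are hard to test. *SIAM Journal on Computing*, 35(1).

Chen, F., Wang, H., Xiong, C., Mei, S., and Bai, Y. (2023). Lower bounds for learning in revealing POMDPs. *ICML*.

Devroye, L. and Lugosi, G. (1995). Lower bounds in pattern recognition and learning. *Pattern Recognition*, 28(7).

Foster, D. J. and Krishnamurthy, A. (2021). Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.

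Kalyanakrishnan, S., Shah, S., and Guguloth, S. K. (2025). A view of the certainty-equivalence method for PAC RL as an application of the trajectory tree method. arXiv preprint.

Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17.

Kearns, M., Mansour, Y., and Ng, A. Y. (1999). Approximate planning in large POMDPs via reusable trajectories. *NIPS*.

Kearns, M. and Singh, S. (1998). Finite-sample convergence rates for Q-learning and indirect algorithms. *NIPS*.

Krishnamurthy, A., Agarwal, A., and Langford, J. (2016). PAC reinforcement learning with rich observations. *NIPS*.

Lee, J., Agarwal, A., Dann, C., and Zhang, T. (2023). Learning in POMDPs is sample-efficient with hindsight observability. *ICML*.

Li, G., Wei, Y., Chi, Y., and Chen, Y. (2024). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 72(1).

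Naor, J. and Naor, M. (1993). Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 22(4).

Papadimitriou, C. H. and Tsitsiklis, J. N. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3).

Ridel, O. and Cohen, A. (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.

Zurek, M. and Chen, Y. (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## Appendix A: Proof of Lemma 8

Draw a Poisson number of samples with mean $\lfloor N_0\rfloor$. This number is at least its mean with probability at least $1/2$, and the total variation distance is non-decreasing in the number of samples. It therefore suffices to bound the distance in the Poisson experiment by $\zeta/2$.

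In that experiment, the counts of the different outcomes are independent, and their order carries no information. The counts of staying and of audits do not depend on the table. For each position $(u,j)$, the two counts for $b=0,1$ are Poisson with means $\mu(1\pm\alpha)/2$, in an order determined by $x_{u,j}$. Since $2^\ell m\ge|S|/100$,
$$\mu\le\frac{N_0p}{2\cdot2^\ell m}\le\frac{50c_\zeta}{\alpha^2}.$$

Let $P_0$ and $P_1$ be the two possible laws of this pair of counts. Their Hellinger affinity is
$$\sum\sqrt{P_0P_1}=\exp\big(-\mu(1-\sqrt{1-\alpha^2})\big)\ge e^{-\mu\alpha^2}.$$
Their total variation distance is thus at most $\sqrt{1-e^{-2\mu\alpha^2}}\le\rho$, where $\rho=10\sqrt{c_\zeta}$.

Write $P_b=(1-\rho)P+\rho P_b'$. Generate the counts by *exposing* each position independently with probability $\rho$. Use $P'_{x_{u,j}}$ at exposed positions and $P$ at the others.

Condition on the set of exposed positions. If no address has more than $\kappa m$ of them, Lemma 6 shows that the exposed bits are uniform under both types. The counts then have the same law. Since $2^\ell\le4^m$, the probability that some address has more than $\kappa m$ exposed positions is at most
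$$2^\ell\,2^m\rho^{\kappa m}\le(8\rho^\kappa)^m.$$
Choose $c_\zeta$ so that $8\rho^\kappa\le\zeta/2$. ∎

## Appendix B: Proof of Lemma 12

Take $\mathcal C_0,\mathcal C_1\subset\mathbb F_2^d$ from Lemma 6. Their union is a linear code, and some linear functional $\phi$ equals $b$ on $\mathcal C_b$.

Place a word of length $\bar d$ at the leaves of a $d$-ary tree of depth $r$. Label each internal node by applying $\phi$ to the labels of its children. The word belongs to $\mathcal D_b$ if the root has label $b$, and the children's labels at every internal node form a word of $\mathcal C_0\cup\mathcal C_1$. A uniform word of $\mathcal D_b$ is obtained from the root downwards, by giving the children of each node with label $b'$ an independent uniform word of $\mathcal C_{b'}$.

*Property 1.* If two such words give a node different labels, they give at least $\kappa d$ of its children different labels. Iterate from the root.

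*Property 2.* We use induction on $r$. The case $r=1$ is Lemma 6. Given a set of at most $(\kappa d)^r$ leaves, call a child of the root *heavy* if more than $(\kappa d)^{r-1}$ of them lie below it. There are at most $\kappa d$ heavy children, so their labels are uniform whatever the root's label. By induction, the law of the chosen leaves below any other child does not depend on that child's label. The subtrees are independent given the children's labels, so the claim follows.

*Property 3.* Every linear code of length $d$ has a list of $8d$ parity checks such that each non-codeword fails at least a quarter of them. To see this, choose the checks uniformly from the dual code. By Hoeffding's inequality, a given non-codeword fails fewer than a quarter with probability at most $e^{-d}<2^{-d}$. Use such a list for $\mathcal C_0$ at the root, and one for $\mathcal C_0\cup\mathcal C_1$ at the other internal nodes.

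On entry, the monitor chooses uniformly one of the $r$ internal levels and one of its $8d$ checks. It applies this check to every node of that level, from left to right. The check at a node is a fixed linear function of the leaves below the node, and these leaves arrive consecutively. Because transitions may depend on time, one running parity bit suffices. The monitor rejects as soon as a completed check is odd.

It has $r\cdot8d\cdot2$ states. A word of $\mathcal D_0$ passes every check. Any other word violates the code at some node, and is rejected with probability at least $1/(4r)$. ∎

## Appendix C: Proof of Theorem 15

*Part 1.* Learn an $\epsilon/2$-optimal policy for the underlying MDP, using the bound of Li et al. (2024) quoted in Section 3.1. Apply it to the observations. Some observation is wrong with probability at most $\xi H$, so this loses at most a further $\xi H^2\le\epsilon/2$. The same argument, applied to an optimal policy of the MDP, gives $g(M)\le\xi H^2$.

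*Part 2: construction.* Let $k=\lfloor(|S|-2)/3\rfloor$, $d=\lfloor H/4\rfloor$, and $\alpha=1000\epsilon/(\xi H^2)\le1/2$. The states are $s^0$, **lose**, $k$ hubs, and the pairs $(u,b)\in\{1,\dots,k\}\times\{0,1\}$. The sensor flips $b$ with probability $\xi$, and is otherwise exact.

From $s^0$, the agent moves to a uniform hub and then plays $d$ rounds of two steps each. In round $\nu$, either action at hub $i$ leads to $(u,b)$, where $u$ is uniform and
$$\mathbb P\{b=1\mid u\}=\xi(1+\alpha x_{\nu,i,u}).$$
The unknown signs $x_{\nu,i,u}\in\{-1,1\}$ are independent and uniform. The next action is a guess of $b$. A correct guess leads to a uniform hub, and a wrong guess to **lose**.

After round $d$, hubs are absorbing and pay $1$ per step. There is no other reward. The value of a policy is thus its survival probability times $H-2d-1\ge H/4$.

*Part 2: cost of errors.* Given $\nu$, $i$, and $u$, a direct calculation shows that
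$$\mathbb P\{b=1,\text{ sensor reports }1\}-\mathbb P\{b=0,\text{ sensor reports }1\}=\xi\alpha x_{\nu,i,u}.$$
The best response to the report $(u,1)$ is therefore $1$ exactly when $x_{\nu,i,u}=1$.

Say that a policy *errs* in a round if, given the history and the current $i$ and $u$, it would give the other response to that report. Let $E$ be the probability of reaching a round and erring, averaged over the rounds. Let $G$ be the corresponding probability of reaching a round and not erring.

Erring lowers the conditional probability of surviving the round by at least $\xi\alpha$. The best probability of surviving any set of consecutive rounds is at least $1-d\xi\ge3/4$, and does not depend on the past. Telescoping over the rounds gives
$$V^\star-V^\pi\ge\frac H4\cdot\frac34\,\xi\alpha dE.$$
An $\epsilon$-optimal policy thus has $E\le0.05$. It also survives with probability at least $3/4-4\epsilon/H\ge0.7$, so $G-E\ge0.6$. Every policy has $G-E\ge-1$. Averaging over the signs and the run of a PAC algorithm,
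$$\mathbb E[G-E]\ge0.9\cdot0.6-0.1=0.44.\tag{9}$$

*Part 2: information.* We can write
$$G-E=\frac1{dk^2}\sum_{\nu,i,u}x_{\nu,i,u}F_{\nu,i,u}.$$
Here $F_{\nu,i,u}\in[-1,1]$ is the expected response to hub $i$ and report $(u,1)$ in round $\nu$. Responses $1$ and $0$ count as $+1$ and $-1$, and histories that do not reach the round count as $0$. This quantity depends only on the returned policy and the signs of earlier rounds.

Hence $\mathbb E[x_{\nu,i,u}F_{\nu,i,u}]$ is at most the average total variation distance between the algorithm's runs on two instances that differ only in this sign. Each sample of hub $i$ in round $\nu$ contributes at most $16\xi\alpha^2/k$ to their relative entropy, and other samples contribute nothing. By Pinsker's and Jensen's inequalities, an algorithm with sample complexity $n$ satisfies
$$\mathbb E[G-E]\le\sqrt{\frac{8\xi\alpha^2n}{dk^2}}.$$
Together with (9), this gives $n=\Omega\big(dk^2/(\xi\alpha^2)\big)=\Omega(\xi|S|^2H^5/\epsilon^2)$. ∎
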